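# The Optimal Accuracy of Learning Omega-Regular Objectives from the Recurrence Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\varepsilon$-recurrence time of a Markov decision process (MDP) is the time within which every positional policy, with probability at least $1-\varepsilon$, visits all states of a bottom strongly connected component twice. It was proposed as a parameter that makes $\omega$-regular objectives learnable to accuracy $O(\varepsilon)$. We determine the best accuracy that any learner, with any number of samples, can guarantee from a bound $T$ on this time. For obligation properties and large $T$, it is exactly $0$, $\varepsilon$, or $\min\{1,2\varepsilon\}$, according to the place of the property in the Manna–Pnueli hierarchy. For every other $\omega$-regular property it is $\min\{1,(c+o(1))\,\varepsilon T/\ln T\}$, where $c>0$ is computable from the automaton. The constant is $1$ for Büchi conditions and $2$ for parity conditions. In particular, the published $O(\varepsilon)$ guarantee does not hold. We give a polynomial algorithm that approaches the optimal accuracy, and two variants of the parameter that restore the guarantee.

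## Introduction

Linear temporal logic (LTL) and $\omega$-automata specify what a controller should do forever, while a reinforcement learning agent only sees finite trajectories. A transition too rare to be sampled may decide whether the specification holds. Hence, apart from properties decided in bounded time, probably approximately correct (PAC) learning requires some promise about the environment (Yang, Littman, and Carbin 2022; Alur et al. 2022).

Perez, Somenzi, and Trivedi (2024) proposed an appealing promise. Under each positional policy, with probability at least $1-\varepsilon$, the first $T$ steps visit every state of some bottom strongly connected component (BSCC) twice. The least such $T$ is the *$\varepsilon$-recurrence time*. Their Theorem 1 states that, given $T$, the $\omega$-PAC algorithm returns a $6\varepsilon$-optimal policy with high probability.

Here $\varepsilon$ serves both as the probability that the promised event fails and as the accuracy of the learner. We ask how these two quantities are actually related: *how accurately can one learn from a bound on the $\varepsilon$-recurrence time?* They can be far apart.

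**Example 1 (Two visits do not show recurrence).** Let $0<\varepsilon<1/12$, $T=2+\lceil(2/\varepsilon)\ln(4/\varepsilon)\rceil$, and $0\le\eta\le\varepsilon/4$. The objective is to visit accepting states infinitely often. The only choice is made in the initial state.

- Action *safe* follows a path that, at time $T-1$, enters an accepting or a rejecting sink with probability $1/2$ each.
- Action *risky* moves to an accepting state $a$. State $a$ moves to a nonaccepting state $b$ with probability $\varepsilon/2$, and $b$ moves to $a$ with probability $\eta$. Otherwise, these states stay put.

Under *risky*, both $a$ and $b$ are visited twice by time $T$ unless $a$ is left at once, $b$ is not reached by time $T-1$, or $b$ is left at once. These events have total probability at most $\varepsilon/2+(1-\varepsilon/2)^{T-2}+\eta\le\varepsilon$. Under *safe*, the second visit to the sink occurs at time $T$. The $\varepsilon$-recurrence time is therefore exactly $T$ for every $\eta$.

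Yet *risky* wins with probability $0$ if $\eta=0$, and with probability $1$ if $\eta>0$. Suppose a learner returns *safe* with probability at least $2/3$ when $\eta=0$. For some $n$, it does so within $n$ samples with probability at least $0.6$. When $\eta>0$, it then returns *safe* with probability at least $0.6-n\eta$, which exceeds $1/3$ for small $\eta$. As $6\varepsilon<1/2$, no algorithm returns a $6\varepsilon$-optimal positional policy with confidence $2/3$ on all these MDPs.

The example contradicts Theorem 1 of Perez, Somenzi, and Trivedi. The gap is in their Lemma 4, which infers that states visited twice can reach each other in the learned model. The trajectory $aa\cdots abb$ shows that they need not.

The promise does carry information, however. State $a$ must be left slowly enough to be seen twice, and quickly enough for $b$ to be seen at all. We will show that any such compromise fails with probability of order at least $\ln T/T$. This limits the probability mass on which a learner can be misled.

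**Contributions.** We determine the optimal accuracy for every deterministic Rabin automaton, for large $T$ and uniformly in $\varepsilon$ (Theorem 2).

| Property | Optimal accuracy |
|---|---|
| finitary | $0$ |
| safety or guarantee, but not both | $\varepsilon$ |
| obligation, but neither safety nor guarantee | $\min\{1,2\varepsilon\}$ |
| not obligation | $\min\{1,(c+o(1))\,\varepsilon T/\ln T\}$ |

The lower bounds allow unlimited samples and a generative model. The upper bounds are approached in polynomial time from trajectories alone (Theorem 1). The constant $c$ is obtained with the help of a sharp inequality between visit counts and the spectral radius of a killed Markov chain (Lemma 1). Requiring any fixed number of visits in place of two only changes $c$. In contrast, requiring a closed tour of the BSCC, or bounding the *expected* time to visit its states twice, gives a PAC guarantee for all Rabin objectives (Theorem 3).

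**Related work.** Other PAC results assume knowledge of the transition graph (Fu and Topcu 2014), of the least positive transition probability (Brázdil et al. 2014; Daca et al. 2017; Ashok, Křetínský, and Weininger 2019), or, for reachability, of the expected conditional distance (Svoboda, Bansal, and Chatterjee 2024). Yang, Littman, and Carbin (2022) show that the LTL objectives learnable with no promise are exactly the finitary ones. The first row of our table is theirs.

The closest lower bound is due to Wagner, Witzman, and Ong (2025). They use a rare transition to show that a bound on the transient time does not suffice for Büchi objectives, and they obtain nearly tight sample bounds by adding a second parameter. Our constructions also hide rare transitions. The difference is that the transient time places no constraint on the inside of a BSCC, whereas the recurrence time does, and we measure exactly what that constraint is worth. Their paper and Palasamudram et al. (2026) both cite the recurrence-time guarantee as established. We know of no published correction to it.

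Lemma 1 uses the stack representation of Markov chains (Diaconis and Fulton 1991) and the idea of cycle popping (Wilson 1996). The exploration phase of our algorithm follows Kearns and Singh (2002) and Brafman and Tennenholtz (2002).

## Preliminaries

Fix a complete deterministic Rabin automaton $\mathcal A$ with states $Q$, transitions $\Delta$, and initial state $q_0$. Acceptance is on transitions, which includes acceptance on states as a special case. A *loop* is the set of transitions of a nonempty closed walk reachable from $q_0$. It is *accepting* if a run that repeats exactly these transitions is accepted, and *rejecting* otherwise.

We use the following characterization of the classes of the temporal hierarchy (Landweber 1969; Manna and Pnueli 1990). The property recognized by $\mathcal A$ is a

- *safety* property iff no accepting loop is reachable from a rejecting loop;
- *guarantee* property iff no rejecting loop is reachable from an accepting loop;
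- *persistence* property iff no rejecting loop is contained in an accepting loop;
- *recurrence* property iff no accepting loop is contained in a rejecting loop.

It is *finitary* iff it is both safety and guarantee, and an *obligation* iff it is both persistence and recurrence. We call it *one-sided* if it is safety or guarantee but not both.

An *MDP over $\mathcal A$* is a finite MDP $\mathcal M=(S,A,P,s_0,e)$ whose states carry *tags* $e:S\to\Delta$. We say that $s'$ *may follow* $s$ if $e(s')$ starts where $e(s)$ ends. We require that $P(s,a,s')>0$ only if $s'$ may follow $s$, and that $e(s_0)$ ends in $q_0$. A run $X_0X_1\ldots$ wins if $e(X_1)e(X_2)\ldots$ is accepting. We write $N=|S|$ and $K=|A|$.

This is the usual product of a labeled MDP with an automaton, in which $(s,q)$ is tagged with the transition from $q$ on the label of $s$. Since the label of $s_0$ is known, we regard it as already read, so $q_0$ is the state reached after it. Conversely, an MDP over $\mathcal A$, labeled with the letters of its tags, behaves exactly like its own product. An MDP with a Büchi, parity, or Rabin condition directly on its states is an MDP over a one-state automaton.

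Let $p_\pi$ be the probability of winning under policy $\pi$. The *loss* of $\pi$ is $\sup_{\pi'}p_{\pi'}-p_\pi$, and $\pi$ is $\alpha$-optimal if its loss is at most $\alpha$. A *positional* policy is a map $S\to A$. For Rabin objectives, an optimal positional policy exists and is computable in polynomial time (Chatterjee, de Alfaro, and Henzinger 2005). In a finite Markov chain, the states visited infinitely often almost surely form a BSCC (Baier and Katoen 2008).

A substochastic matrix $R$ on a finite set $U$ defines a *killed chain*, which dies at $y$ with probability $1-\sum_zR(y,z)$. We write $\rho(R)$ for the spectral radius of $R$. Superscripts on matrices denote powers.

## Main Results

Fix an integer $k\ge2$. A path *covers* a set if it visits each of its states at least $k$ times. Throughout, $\lambda=\ln T/T$, and $o(\cdot)$ refers to $T\to\infty$ with $\mathcal A$ and $k$ fixed.

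**Definition 1.** The *failure probability* of a Markov chain at time $T$ is the probability that $X_0\ldots X_T$ covers no BSCC. The *$\varepsilon$-recurrence time* of an MDP is the least $T$ at which every positional policy has failure probability at most $\varepsilon$.

The case $k=2$ is the definition of Perez, Somenzi, and Trivedi.

**Definition 2.** A *learner* is given $\varepsilon$, $T$, and all of $\mathcal M$ except $P$. It samples trajectories and may halt with a policy, possibly randomized and history dependent. It has *accuracy* $\alpha$ if, on every MDP over $\mathcal A$ with $\varepsilon$-recurrence time at most $T$, it halts with an $\alpha$-optimal policy with probability at least $2/3$. The *optimal accuracy* $\alpha^*(\varepsilon,T)$ is the infimum of the accuracies of all learners.

When rare transitions are missing from a model, part of a BSCC may look transient. We first bound the probability that a transient set is covered.

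**Lemma 1.** *From any initial state, a killed chain with matrix $R$ on $U$ covers $U$ with probability at most $\rho(R)^{(k-1)|U|}$.*

*Proof.* Assume $\rho(R)<1$. At each $y\in U$, place a stack of independent arrows, each pointing to $z$ with probability $R(y,z)$ and to a cemetery otherwise. On its $i$-th departure from $y$, the chain follows the $i$-th arrow at $y$. For $b\in\mathbb N^U$, let $G(b)$ be the multigraph formed by the first $b_y$ arrows at each $y$. Call $b$ *balanced* if each $y\in U$ has in-degree $b_y$ in $G(b)$. In that case no arrow of $G(b)$ points to the cemetery.

The coordinatewise minimum of balanced vectors $b$ and $b'$ is balanced. Indeed, its multigraph is contained in both $G(b)$ and $G(b')$. It thus has no arrow to the cemetery, and the in-degree of $y$ is at most $\min\{b_y,b'_y\}$. These bounds sum to the number of arrows, so they are all equalities.

Let $E$ be the event that some balanced vector has all coordinates at least $k-1$. Suppose that $X_0\ldots X_t$ stays in $U$ and covers it. Starting at $X_0$, repeatedly follow the last arrow used at the current state, until $X_t$ is reached. The time of the last visit increases at each move, so this is a simple path. Delete its arrows from those used by the chain. What remains is an initial segment of every stack. It is balanced, since the trajectory and the path have the same endpoints. At each state, it has at most one arrow fewer than the number of visits. Thus covering implies $E$.

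On $E$, there is a least balanced $b$ with all coordinates at least $k-1$. Whether a given $b$ is this vector depends only on the arrows of $G(b)$. Consequently,
$$\Pr\nolimits_R(E)=\sum_{\omega\in\Omega}\ \prod_{(y\to z)\in\omega}R(y,z),$$
where $\Omega$ is the set of possible contents of these least initial segments. The set $\Omega$ does not depend on $R$. Each of its members is balanced and has at least $(k-1)|U|$ arrows.

Take $v>1$ with $v\rho(R)<1$, and put $h=\sum_{i\ge0}v^iR^i\mathbf 1$. Then $h>0$ and $vRh\le h$, so $R'(y,z)=vR(y,z)h(z)/h(y)$ is substochastic. The factors of $h$ cancel in a product over a balanced multigraph. Hence
$$1\ge\Pr\nolimits_{R'}(E)\ge v^{(k-1)|U|}\Pr\nolimits_R(E).$$
Letting $1/v$ decrease to $\rho(R)$ finishes the proof. ∎

A set that looks transient matters only if overlooking it changes the verdict of the automaton. The next definition abstracts the role of state $a$ in Example 1.

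**Definition 3.** A *decoy* consists of a finite set $U$ with tags $e:U\to\Delta$, an initial state in $U$, a substochastic matrix $R$ on $U$ with $\rho(R)<1$, and a loop $V$, such that:

1. $R(y,z)>0$ only if $z$ may follow $y$;
2. if row $y$ sums to less than $1$, then $e(y)$ ends in a state of $V$;
3. $e(U)\cup V$ is a loop, and exactly one of $V$ and $e(U)\cup V$ is accepting.

Its *sign* is $+$ if $V$ is rejecting and $-$ otherwise. Its *score* is the probability that its killed chain covers $U$.

Give a pair of loops $V\subset W$ with opposite verdicts a sign in the same way. If no pair has a given sign, then no decoy does. Otherwise, define the following quantities for that sign:

- $\nu$ is the least value of $|W\setminus V|$ over such pairs;
- $L$ is the least length, over such pairs, of a closed walk that starts in a state of $V$ and whose transitions together with $V$ form $W$;
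- $\sigma(r)$, for $0<r<1$, is the supremum of the scores of decoys with $\rho(R)\le r$.

**Lemma 2.** *Fix a sign for which a pair of loops exists. The supremum $\sigma(r)$ may be restricted to decoys with at most $L$ states. The limit*
$$\ell=\lim_{r\uparrow1}\frac{1-\sigma(r)}{1-r}$$
*exists, is a computable algebraic number, and satisfies $(k-1)\nu\le\ell\le(k-1)L$.*

*Proof.* Tag states $1,\ldots,L$ with the closed walk that defines $L$. Start at $1$, move from $i<L$ to $i+1$ surely, and move from $L$ to $1$ with probability $r^L$. This decoy has spectral radius $r$ and score $r^{(k-1)L}$. By Lemma 1, no decoy with more than $L$ states and spectral radius at most $r$ has a higher score. Every decoy has at least $\nu$ states, so Lemma 1 also gives
$$r^{(k-1)L}\le\sigma(r)\le r^{(k-1)\nu}.$$

With at most $L$ states, there are finitely many choices of $U$, tags, initial state, and $V$. For each choice, the admissible pairs $(R,r)$ form a semialgebraic set over $\mathbb Q$. The score is a rational function of $R$ on this set, since it is a reachability probability in the finite killed chain that also records visit counts up to $k$.

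By the Tarski–Seidenberg theorem, $(1-\sigma(r))/(1-r)$ is semialgebraic. The displayed inequalities show that it is bounded, and a bounded semialgebraic function of one variable has one-sided limits (Bochnak, Coste, and Roy 1998). The limit is defined by an explicit first-order formula over the reals with rational coefficients, so it is algebraic and computable. The bounds on $\ell$ follow from those on $\sigma$. ∎

The decoy in this proof shows that Lemma 1 is tight. We write $\ell_+$ and $\ell_-$ for the two limits, with $\ell_\pm=\infty$ for a sign that has no decoys, and set
$$c=\frac1{\ell_+}+\frac1{\ell_-}.$$
By the characterization of the hierarchy, $c=0$ exactly for obligation properties.

We now introduce the deadline $T$. For a decoy, let $f$ be the probability that its killed chain fails to cover $U$ or is still alive at time $T$. Let $\theta_\pm$ be the infimum of $f$ over decoys of the given sign, or $1$ if there are none.

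**Lemma 3.** *Fix a sign that has decoys, and a constant $T_0$. Then:*

1. *$\theta\ge(\ell-o(1))\lambda$.*
2. *There are decoys with score at least $1-(\ell+o(1))\lambda$ that are alive at time $T-T_0$ with probability $o(\lambda)$.*

*Proof.* For part 1, let $r=1-(\ln T-\sqrt{\ln T})/T$ and consider any decoy. If $\rho(R)\le r$, then
$$f\ge1-\sigma(r)=(\ell+o(1))\lambda.$$
Otherwise, take a nonnegative right eigenvector $h$ for $\rho(R)$ with maximum entry $h(y)=1$. From $y$, the chain survives $T$ steps with probability $(R^T\mathbf 1)(y)\ge(R^Th)(y)\ge r^T$. It reaches $y$ with probability at least its score, which is at least $1-f$. By the strong Markov property, $f\ge(1-f)r^T$. Therefore
$$f\ge\frac{r^T}{2}=(1-o(1))\frac{\exp(\sqrt{\ln T})}{2T},$$
which exceeds $\ell\lambda$ for large $T$.

For part 2, let $j=\lceil\ln T+\sqrt{\ln T}\rceil$ and $m=\lfloor(T-T_0)/j\rfloor$, so that $1/m=(1+o(1))\lambda$. By Lemma 2, some decoy with at most $L$ states has $\rho(R)\le1-1/m$ and score at least
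$$\sigma(1-1/m)-1/T=1-(\ell+o(1))\lambda.$$

The substochastic matrix $R^m$ has spectral radius at most $\exp(-1)$ and Frobenius norm at most $\sqrt L$. It is thus unitarily similar to $\Lambda+\Gamma$, with $\Lambda$ diagonal, $\Gamma$ strictly upper triangular, $\|\Lambda\|_2\le\exp(-1)$, and $\|\Gamma\|_2\le\sqrt L$. In the expansion of $(\Lambda+\Gamma)^j$, every product with $L$ or more factors $\Gamma$ vanishes. The probability of being alive at time $mj\le T-T_0$ is therefore at most
$$\sqrt L\sum_{i<L}\binom ji L^{i/2}\exp(i-j)=O\big(j^L\exp(-j)\big)=o(\lambda).\qquad∎$$

### The Learning Algorithm

Our algorithm learns a model $\widehat{\mathcal M}$ that is accurate for $H$ steps, and then plans in it. It takes a tolerance $0<\gamma\le1/3$ and a confidence parameter $0<\delta<1$. For one-sided properties, let $H=\lceil(T/\gamma)\ln(1/\gamma)\rceil$. For all others, let $H=\max\{T,|Q|\}$. Set
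$$m_0=\big\lceil16H^2\big(N+\ln(2NK/\delta)\big)/\gamma^2\big\rceil.$$

A state-action pair is *known* once it has been sampled $m_0$ times. In $\widehat{\mathcal M}$, it then has the empirical distribution of those $m_0$ samples. An unknown pair $(s,a)$ leads to a new state $\bot_q$, where $q$ is the end of $e(s)$. The state $\bot_q$ is tagged with the transition from $q$ on a fixed letter. It moves to $\bot_{q'}$, where $q'$ is the end of that transition. Thus $\widehat{\mathcal M}$ is an MDP over $\mathcal A$, and its new states never lead back to $S$. Hats denote quantities computed in $\widehat{\mathcal M}$.

For one-sided properties, we plan with a discounted objective. Let $D\subseteq Q$ consist of the states with empty language in the safety case, and those with universal language in the guarantee case. Let $\tau$ be the first time $t$ at which $e(X_t)$ ends in $D$. With $\beta=1-\gamma/T$, put $g_\pi=1-\mathbb E_\pi[\beta^\tau]$ for safety and $g_\pi=\mathbb E_\pi[\beta^\tau]$ for guarantee. A positional maximizer can be found by linear programming.

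> **Algorithm 1**
>
> 1. Start with all pairs unknown.
> 2. By backward induction in $\widehat{\mathcal M}$, find a policy that maximizes the probability of using an unknown pair within $H$ steps.
> 3. If this probability exceeds $\gamma/2$, run the policy for $H$ steps in $\mathcal M$, update $\widehat{\mathcal M}$, and go to line 2.
> 4. Return a positional policy that maximizes $\widehat g_\pi$ if the property is one-sided, and $\widehat p_\pi$ otherwise.

Call $\widehat{\mathcal M}$ *faithful* if, under every policy, the laws of the first $H$ steps in $\mathcal M$ and $\widehat{\mathcal M}$ are within total variation distance $\gamma$.

**Lemma 4.** *With probability at least $1-\delta$, Algorithm 1 stops after $\widetilde O(N^2KH^3/\gamma^3)$ samples with a faithful model.*

*Proof.* Imagine the first $m_0$ samples of every pair drawn in advance. Each empirical distribution has expected total variation error at most $\frac12\sqrt{N/m_0}$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta/2$ all errors are at most
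$$\frac12\sqrt{\frac N{m_0}}+\sqrt{\frac{\ln(2NK/\delta)}{2m_0}}\le\frac\gamma{4H}.$$

Whenever the known pairs are this accurate, runs of $\mathcal M$ and $\widehat{\mathcal M}$ can be coupled to agree until time $H$ or the first use of an unknown pair, except with probability $\gamma/4$. If the loop then stops, the model is faithful. If it continues, the next trajectory samples an unknown pair with conditional probability at least $\gamma/4$.

At most $NKm_0$ trajectories can sample an unknown pair. By a Chernoff bound, the probability of completing $\lceil16NKm_0/\gamma\rceil$ iterations with all known pairs accurate is at most $\exp(-NKm_0/2)\le\delta/2$. Each iteration takes $H$ samples. ∎

We can now compare infinite behaviors. The model may split a BSCC, but every split that changes the verdict uses up part of the failure probability $\varepsilon$.

**Lemma 5.** *Let $\mathcal M$ have $\varepsilon$-recurrence time at most $T$, and let $\widehat{\mathcal M}$ be faithful. Every positional policy $\pi$ satisfies*
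$$p_\pi-\widehat p_\pi\le\gamma+\frac{\varepsilon+\gamma}{\theta_+},\qquad \widehat p_\pi-p_\pi\le\gamma+\frac{\varepsilon+\gamma}{\theta_-}.$$

*Proof.* We prove the first inequality. The second follows by exchanging accepting and rejecting. Let $M$ and $\widehat M$ be the chains induced by $\pi$, and let $\mathcal B$ be the set of reachable BSCCs of $M$. By faithfulness, $\widehat M$ covers a member of $\mathcal B$ by time $T$ with probability at least $1-\varepsilon-\gamma$.

Call $B\in\mathcal B$ *coverable* if $\widehat M$ covers it with positive probability. A state whose pair under $\pi$ is unknown is visited at most once in $\widehat M$. Since $k\ge2$, a coverable $B$ contains no such state. Observed transitions are real, so $B$ is closed in $\widehat M$. Moreover, $B$ contains exactly one BSCC $\widehat B$ of $\widehat M$, because no path visits two BSCCs. Call $B$ *deceptive* if it is coverable, $e(B)$ is accepting, and $e(\widehat B)$ is rejecting.

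Suppose that $\widehat M$ first enters a deceptive $B$ at state $x$. It then visits no other member of $\mathcal B$, before or after. If $x\in\widehat B$, it cannot cover $B$. Otherwise, its restriction to $U=B\setminus\widehat B$, with initial state $x$ and $V=e(\widehat B)$, is a decoy of sign $+$. To cover $B$ by time $T$, the chain must cover $U$ and leave $U$ within $T$ steps. In either case, the conditional probability of not covering $B$ by time $T$ is at least $\theta_+$.

In $\widehat M$, let $E_1$ be the event that no coverable set is entered by time $T$, and let $E_2$ be the event that a deceptive set is entered by then. These events are disjoint, so
$$\Pr(E_1)+\theta_+\Pr(E_2)\le\varepsilon+\gamma.$$
As $\theta_+\le1$, we obtain $\Pr(E_1\cup E_2)\le(\varepsilon+\gamma)/\theta_+$.

Couple the runs of $M$ and $\widehat M$ to agree up to time $T$ with probability at least $1-\gamma$. If they agree and neither event occurs, both enter the same coverable, nondeceptive $B$. Almost surely, their sets of recurring states are then $B$ and $\widehat B$, so the first cannot win while the second loses. Hence $p_\pi-\widehat p_\pi\le\gamma+\Pr(E_1\cup E_2)$. ∎

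**Theorem 1 (Correctness and Sample Complexity).** *Let $\mathcal M$ have $\varepsilon$-recurrence time at most $T$. With probability at least $1-\delta$, Algorithm 1 uses $\widetilde O(N^2KH^3/\gamma^3)$ samples and polynomial time, and returns a policy with loss at most*

1. *$2\gamma$, if the property is finitary;*
2. *$\varepsilon+5\gamma$, if it is one-sided;*
3. *$2\gamma+(\varepsilon+\gamma)(1/\theta_++1/\theta_-)$ otherwise.*

*Proof.* Assume the event of Lemma 4. Let $\pi$ be the returned policy, and let $\pi^*$ be an optimal positional policy of $\mathcal M$. In cases 1 and 3, we have $\widehat p_{\pi^*}\le\widehat p_\pi$, so
$$p_{\pi^*}-p_\pi\le(p_{\pi^*}-\widehat p_{\pi^*})+(\widehat p_\pi-p_\pi).$$
Lemma 5 gives case 3. For a finitary property, every automaton state on a loop has empty or universal language. The first $|Q|\le H$ steps thus decide the outcome, and both terms are at most $\gamma$.

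In case 2, a run wins iff $\tau=\infty$ for safety, and iff $\tau<\infty$ for guarantee. Fix any positional policy. Since $D$ is closed under transitions, either all tags of a BSCC end in $D$ or none do. Therefore $\Pr(T<\tau<\infty)\le\varepsilon$. Since also $1-\beta^T\le\gamma$,
$$0\le\Pr(\tau<\infty)-\mathbb E[\beta^\tau]\le\varepsilon+\gamma.$$
Thus $g-p$ lies in the same interval of length $\varepsilon+\gamma$ for all positional policies. Faithfulness gives $|g-\widehat g|\le\gamma+\beta^H\le2\gamma$. Hence $g_{\pi^*}-g_\pi\le4\gamma$, and the loss is at most $\varepsilon+5\gamma$. ∎

### Matching Lower Bounds

For the lower bounds, we build chains whose outcome is reversed by arbitrarily rare transitions. A *lasso* for a loop $V$ is a deterministic chain over $\mathcal A$ that consists of a stem followed by a cycle whose set of tags is $V$. The stem can be chosen with at most $|Q|$ states, and the cycle with at most $|Q||\Delta|$. Put $T_0=|Q|+k|Q||\Delta|+1$ and assume $T\ge T_0$. Such a lasso has failure probability $0$.

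**Definition 4.** A *switch* of sign $+$ is a family of Markov chains over $\mathcal A$, indexed by $\eta\in[0,1/T^2]$, that win with probability $0$ when $\eta=0$ and with probability $1$ when $\eta>0$. For sign $-$, these probabilities are exchanged. The chains share their states and tags, never return to the initial state, and have transition probabilities continuous in $\eta$. The *off-cost* $u$ is the failure probability at time $T$ for $\eta=0$. The *on-cost* $w$ is the supremum of this probability over all $\eta\in[0,1/T^2]$.

**Lemma 6.**

1. *If the property is not safety, there is a switch of sign $+$ with $u=0$. If it is not guarantee, there is one of sign $-$ with $u=0$.*
2. *For each sign that has decoys, there are switches of that sign with $u=o(\lambda)$ and $w\le(\ell+o(1))\lambda$.*

*Proof.* If the property is not safety, some accepting loop is reachable from a rejecting loop $V$. Take a lasso for $V$. Let one state of its cycle exit with probability $\eta$ along a deterministic path to a cycle for the accepting loop. The other sign is symmetric. This proves part 1.

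For part 2, take a decoy from Lemma 3(2). Add a stem of at most $|Q|$ states leading to its initial state, and a deterministic cycle $Z$ for $V$ as above. Whenever the decoy would die at $y$, move instead to a state of $Z$ that may follow $y$. This defines the chain for $\eta=0$. Its only reachable BSCC is $Z$, and its failure probability is $o(\lambda)$.

For $\eta>0$, each state of $U\cup Z$ behaves as before with probability $1-\eta$. With probability $\eta$, it moves uniformly among the states of $U\cup Z$ that may follow it. The tags of $U\cup Z$ form a loop, and every walk in that loop lifts to a path of this chain. Thus $U\cup Z$ is a BSCC, and its verdict is opposite to that of $Z$.

This chain and the chain for $\eta=0$ can be coupled to agree up to time $T$, except with probability $\eta T\le1/T$. The chain for $\eta=0$ covers $U\cup Z$ by time $T$ whenever the decoy covers $U$ and dies within $T-T_0$ steps. Lemma 3(2) now gives the bound on $w$. ∎

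**Lemma 7.** *Consider switches of signs $+$ and $-$, and weights $\mu_+,\mu_-\ge0$ such that*
$$\mu_++\mu_-\le1,\qquad \mu_+w_++\mu_-u_-\le\varepsilon,\qquad \mu_+u_++\mu_-w_-\le\varepsilon.$$
*A sign of weight $0$ needs no switch. Then $\alpha^*(\varepsilon,T)\ge\mu_++\mu_-$, even for learners with a generative model.*

*Proof.* Fix $0<\xi<1$ and let $K=\lceil10/\xi\rceil$. Each of the $K$ actions in $s_0$ starts its own copy of the $+$ switch with probability $\mu_+$, its own copy of the $-$ switch with probability $\mu_-$, and a fixed lasso otherwise. Actions have no effect in other states.

In $\mathcal M_0$, all switches have parameter $0$. In $\mathcal M_{i,\eta}$, we give parameter $\eta>0$ to the $+$ switch of action $i$ and to the $-$ switches of all other actions. The remaining switches keep parameter $0$. By the hypotheses and $u_\pm\le w_\pm$, all these MDPs have $\varepsilon$-recurrence time at most $T$. In $\mathcal M_{i,\eta}$, action $i$ is better than every other action by $\mu_++\mu_-$.

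Consider a learner of accuracy $\alpha$. For some $n$, it halts on $\mathcal M_0$ within $n$ samples with probability at least $0.6$. A policy gives probability more than $\xi$ to at most $1/\xi$ initial actions. By averaging over actions, there is an $i$ for which the following event has probability at least $0.6-1/(K\xi)\ge1/2$: the learner halts within $n$ samples, and its policy starts with action $i$ with probability at most $\xi$.

As $\eta\to0$, the law of the first $n$ samples on $\mathcal M_{i,\eta}$ tends in total variation to their law on $\mathcal M_0$. For small $\eta$, the event therefore has probability more than $1/3$ on $\mathcal M_{i,\eta}$. On this event, the loss is at least $(1-\xi)(\mu_++\mu_-)$. Hence $\alpha$ is at least this large. Let $\xi\to0$. ∎

We can now determine the optimal accuracy.

**Theorem 2 (Optimal Accuracy).** *Fix $\mathcal A$ and $k\ge2$. For all sufficiently large $T$ and all $0<\varepsilon<1$,*
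$$\alpha^*(\varepsilon,T)=\begin{cases}0&\text{for finitary properties,}\\ \varepsilon&\text{for one-sided properties,}\\ \min\{1,2\varepsilon\}&\text{for all other obligation properties,}\\ \min\Big\{1,(c+o(1))\dfrac{\varepsilon T}{\ln T}\Big\}&\text{for all remaining properties.}\end{cases}$$
*In the last case $c>0$, and the $o(1)$ term is uniform in $\varepsilon$.*

*Proof.* Clearly $\alpha^*\le1$. For the other upper bounds, apply Theorem 1 with $\delta=1/3$ and let $\gamma\to0$. Obligation properties have no decoys, so $\theta_+=\theta_-=1$. For the remaining properties, Lemma 3(1) gives $1/\theta_++1/\theta_-\le(c+o(1))/\lambda$, since a sign without decoys contributes only $1=o(1/\lambda)$.

For the lower bounds, apply Lemma 7. A one-sided property has a switch from Lemma 6(1), and we give it weight $\varepsilon$. A property that is neither safety nor guarantee has such switches of both signs, and we give each weight $\min\{\varepsilon,1/2\}$. In both cases, the hypotheses hold because $u=0$ and $w\le1$.

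In the last case, fix $\xi>0$ and use the switches of Lemma 6(2) with weights
$$\mu_\pm=\frac z{\ell_\pm},\qquad z=\min\Big\{\frac1c,\frac{\varepsilon}{(1+\xi)\lambda}\Big\}.$$
The weights sum to $cz\le1$. Both weighted costs in Lemma 7 are at most $(1+o(1))z\lambda$. This is at most $\varepsilon$ once $T$ exceeds a threshold that does not depend on $\varepsilon$. Hence
$$\alpha^*(\varepsilon,T)\ge cz=\min\Big\{1,\frac{c\,\varepsilon}{(1+\xi)\lambda}\Big\}.$$
Since $\xi$ was arbitrary, the proof is complete. ∎

The lower bounds persist if the learner is told the recurrence time exactly. It suffices to add, in Lemma 7, one action that leads to a rejecting lasso whose stem is unrolled until its cycle is first covered at time $T$.

In the last two cases of Theorem 2, we may run Algorithm 1 with $\gamma=\xi\varepsilon$ for a small fixed $\xi$. It then comes within a factor $1+O(\xi)+o(1)$ of the optimal accuracy using $\widetilde O(N^2KT^3/\varepsilon^3)$ samples. Thus unlimited sampling gives essentially no better guarantee than polynomial sampling.

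### Restoring the PAC Guarantee

The factor $T/\ln T$ disappears if the promised event shows that the BSCC is strongly connected. A path *tours* $B$ if it contains a nonempty closed subwalk whose set of states is $B$. Such sets are akin to the BSCC candidates of Daca et al. (2017). Define the *$\varepsilon$-tour time* by replacing "covers" with "tours" in Definition 1.

Another option is suggested by the introduction of Perez, Somenzi, and Trivedi, which informally describes their parameter as an expected time. A bound $\overline T$ on the expected covering time gives $T\approx\overline T/\varepsilon$ by Markov's inequality. Through Theorem 2, this yields a useful accuracy only when $T$ is exponential in $\overline T$. A direct argument gives a polynomial bound.

**Theorem 3 (Two Repairs).**

1. *If the $\varepsilon$-tour time is at most $T$, then with probability at least $1-\delta$ Algorithm 1 returns a $(2\varepsilon+5\gamma)$-optimal policy, within the resource bounds of Theorem 1.*
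2. *If every positional policy covers a BSCC in expected time at most $\overline T$, then the $\varepsilon$-tour time is at most $\lceil30\overline T^2/\varepsilon^3\rceil$ for every $0<\varepsilon<1$.*

*Proof.* For part 1, repeat the proof of Lemma 5 with tours in place of covers. A set $B\in\mathcal B$ that $\widehat M$ can tour has only known pairs, and is closed and strongly connected in $\widehat M$. Thus $\widehat B=B$, no set is deceptive, and $|p_\pi-\widehat p_\pi|\le\varepsilon+2\gamma$. The loss in case 3 of Theorem 1 becomes at most $2\varepsilon+4\gamma$. Case 1 uses no promise, and case 2 uses only that a BSCC is entered by time $T$ with probability at least $1-\varepsilon$.

For part 2, fix a positional policy. Let $x$ be the random state at which the run enters a BSCC $B$, and let $h_x$ be the expected time to cover $B$ from $x$. Then $\mathbb E[h_x]\le\overline T$. For $y\in B\setminus\{x\}$, let $v$ be the probability of reaching $y$ from $x$ before returning to $x$. Let $d$ be the expected time to reach $x$ from $y$.

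Starting at $x$, the number of visits to $x$ before reaching $y$ has mean $1/v$, so $h_x\ge1/v$. With probability $v$, the run reaches $y$ after only one visit to $x$. It must then return to $x$ before it can cover $B$, so $h_x\ge vd$. Multiplying these inequalities gives $d\le h_x^2$.

Covering $B$ and then returning to $x$ completes a tour. By Markov's inequality, the covering time and $h_x$ each exceed $3\overline T/\varepsilon$ with probability at most $\varepsilon/3$. Given $h_x\le3\overline T/\varepsilon$, the return takes more than $27\overline T^2/\varepsilon^3$ steps with probability at most $\varepsilon/3$. Since $\overline T\ge1$, the claim follows. ∎

## Examples

Lemma 2 determines $\ell$ whenever $\nu=L$, which is the case for several common objectives.

**Conditions on states.** In a one-state automaton, every nonempty set of letters is a loop. If $V\subset W$ have opposite verdicts, add the letters of $W\setminus V$ one at a time. Some single letter reverses the verdict in the same direction. Hence $\nu=L=1$ and $\ell=k-1$ for each sign that occurs.

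Büchi conditions have only sign $+$, and co-Büchi conditions only sign $-$. Parity conditions with at least three consecutive priorities have both. For the original definition, with $k=2$,
$$\alpha^*_{\text{Büchi}}\sim\alpha^*_{\text{co-Büchi}}\sim\min\Big\{1,\frac{\varepsilon T}{\ln T}\Big\},\qquad \alpha^*_{\text{parity}}\sim\min\Big\{1,\frac{2\varepsilon T}{\ln T}\Big\}.$$
Thus nontrivial learning becomes impossible as $\varepsilon T/\ln T$ passes $1$ for Büchi conditions, and as it passes $1/2$ for parity conditions. The Büchi upper bound also applies to products with nondeterministic good-for-MDPs Büchi automata, since these products are MDPs with a Büchi condition.

**Patrolling two locations.** Consider $\mathbf{GF}\,s\wedge\mathbf{GF}\,g$ with mutually exclusive labels $s$ and $g$. Use the two-state Büchi automaton that alternately waits for $s$ and for $g$, and accepts on the transition that completes a round. A rejecting loop uses neither transition between the two states, while an accepting loop uses both. Hence only sign $+$ occurs, and $\nu=L=2$. For $k=2$, this gives $c=1/2$.

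## Conclusion

We determined the accuracy that can be guaranteed from a bound $T$ on the $\varepsilon$-recurrence time. An accuracy of $O(\varepsilon)$, independent of $T$, is possible exactly for obligation properties. For all other $\omega$-regular properties, the optimum is $\min\{1,(c+o(1))\,\varepsilon T/\ln T\}$, and a polynomial algorithm approaches it. Bounds on the tour time or the expected covering time give PAC guarantees for every Rabin objective. We have not optimized the number of samples, and we leave open whether $c$ has a combinatorial formula when $\nu<L$.
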